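\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\Hxc}{\mathrm{Hxc}}
\newcommand{\PET}{\mathrm{PET}}
\newcommand{\pert}{\mathrm{pert}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Convergence of alternating projection based embedding theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projection based embedding theory (PET) freezes a ``bath'' part of the
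occupied orbitals and minimizes the energy over the remaining ``system''
part. Exchanging the two parts repeatedly gives a domain decomposition
method without boundary conditions. We study when and how fast this
method converges if each subproblem is solved exactly. Consider a linear
problem with gap $g>0$ and occupied bandwidth $W$. Once the lowest
unoccupied level of a subproblem lies above the exact occupied spectrum,
the energy error decays at the rate $(W/(W+2g))^2$ per step. This rate
is sharp, and it involves neither the size of the problem nor the
largest eigenvalue. Convergence is guaranteed for every initial bath if
and only if $W<g$. For $W\ge g$ we find the sharp threshold on the bath
error that guarantees convergence. For small perturbations of the
reference system, the same factor bounds the relative energy error left
by the perturbative correction of Lin and Zepeda-N\'u\~nez, and this is
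again sharp. For discretized Kohn-Sham models with a $C^2$ energy, we
prove linear convergence to a local minimizer for almost every linear
part of the Hamiltonian and almost every initial bath.
\end{abstract}

\section{Introduction}

A large quantum system is often too expensive to be treated as a whole,
and quantum embedding theories therefore divide it into a ``system''
part and a ``bath'' part. In the projection based embedding theory (PET)
of Manby et al.~\cite{Manby}, the division is made among the occupied
orbitals. Lin and Zepeda-N\'u\~nez~\cite{LZ} recast PET for Kohn-Sham
density functional theory (KSDFT) as a problem in linear algebra, and we
use their formulation.

Let $\cG_n$ be the manifold of orthogonal projectors of rank $n$ on
$\mathbb{C}^N$. Discretized KSDFT for $N_e<N$ electrons minimizes
\begin{equation}\label{eqn:energy}
  \cE[P]=\Tr[H_LP]+E_{\Hxc}[P],\qquad P\in\cG_{N_e},
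\end{equation}
where $H_L$ is Hermitian and $E_{\Hxc}$ is the Hartree and
exchange-correlation energy. The problem is called linear if
$E_{\Hxc}=0$, and we then write $H$ for $H_L$. Let $N_e=N_s+N_b$ with
$N_s,N_b\ge1$. PET takes a bath projector $P_{0,b}\in\cG_{N_b}$, usually
a part of the ground state of a reference system. It then minimizes
$\cE[P_s+P_{0,b}]$ over $P_s\in\cG_{N_s}$ subject to $P_sP_{0,b}=0$.

It is pointed out in~\cite{LZ} that PET resembles a domain decomposition
method, with orthogonality in the place of a boundary condition. The
same paper derives a first order correction, which turns out to move
only the bath. In the numerical tests there, this correction lowers the
error by a large constant factor, although for a localized bath it does
not improve the order.

These observations suggest a question: what is the convergence theory
of the alternating Schwarz method whose subdomain solver is PET? Set
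$F_0=P_{0,b}$, and for $k\ge1$ choose an orthogonal projector
\begin{equation}\label{eqn:run}
  F_k\in\operatorname*{arg\,min}
  \bigl\{\cE[F+F_{k-1}]:\ FF_{k-1}=0,\ \Tr F=N_e-\Tr F_{k-1}\bigr\}.
\end{equation}
We write
\[
  P_k=F_k+F_{k-1},\qquad Q_k=I-P_k,\qquad E_k=\cE[P_k].
\]
Thus $P_1=P^{\PET}$ and $E_1=E^{\PET}$ are the output of PET. Odd steps
update the system, and even steps update the bath. The minimizer
in~\eqref{eqn:run} need not be unique, and we call any sequence
satisfying~\eqref{eqn:run} a \emph{run}. In contrast to the classical
Schwarz method, the problem is not convex, and the ``subdomains'' move
with the iterates.

\medskip
\noindent\textbf{Related works:}

The iteration itself is known in chemistry as
freeze-and-thaw~\cite{WW}. Chulhai and Jensen~\cite{CJ} combined it with
the projector of~\cite{Manby}, and found numerically that it reproduces
the full Kohn-Sham solution. We are not aware of a convergence proof or
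of a convergence rate for it. The error estimates of~\cite{LZ} concern
one PET step and its correction, for small perturbations and with
unspecified constants. Local rates for gradient descent and for
self-consistent field iterations on the full problem are given
in~\cite{CKL}.

Our linear analysis connects~\eqref{eqn:run} to steepest ascent for
eigenvalue problems. Sharp bounds on individual Ritz values for that
method, and the idea of comparing it with a shifted power step, are due
to Knyazev and others~\cite{Knyazev,KS,NZ}. Bounds on sums of Ritz value
errors can be found in~\cite{Ovt,ZAKN}.
Proposition~\ref{prop:trace} is an estimate of the latter kind, in the
form needed here: it is non-asymptotic, it controls the unweighted sum,
and it does not involve the largest eigenvalue.

Our nonlinear analysis follows the stable manifold approach to saddle
avoidance~\cite{Lee}, and it uses a generic parameter to pull back null
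sets, as in~\cite{MB}. The theorem of~\cite{LZT} on exact alternating
minimization assumes strong convexity in each block. It does not apply
to~\eqref{eqn:run}, whose blocks are nonconvex and are coupled through
the constraint.

\medskip
\noindent\textbf{Contribution:}

For a linear problem with eigenvalues $\lambda_1\le\dots\le\lambda_N$,
define
\begin{equation}\label{eqn:gamma}
  g=\lambda_{N_e+1}-\lambda_{N_e}>0,\qquad
  W=\lambda_{N_e}-\lambda_1,\qquad \gamma=\frac{W}{W+2g}.
\end{equation}
Our main observation is that alternating PET should be analyzed through
the \emph{unoccupied} orbitals, which it never computes. On these
orbitals, every step after the first is at least as good as a step of
block steepest ascent.

First, we obtain a non-asymptotic bound on the energy error with the
sharp rate $\gamma^2$ per step. It holds as soon as the lowest
unoccupied level of a subproblem exceeds $\lambda_{N_e}$
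(Theorem~\ref{thm:rate}). Under the same type of condition, we obtain a
bound for many fragments updated in random order, whose rate per sweep
does not depend on the number of fragments (Theorem~\ref{thm:many}).

Second, we identify the baths that are safe (Theorem~\ref{thm:basin}).
Every run converges to the ground state if $W<g$. The same holds if the
largest angle $\theta$ between the bath and the occupied space satisfies
$\sin^2\theta<g/(W+g)$, or if the bath comes from a reference system
with the same electron number whose Hamiltonian differs from $H$ by less
than half of its own gap. None of these three thresholds can be
improved.

Third, we explain the constant factor observed in~\cite{LZ}. For linear
problems, and to leading order in the perturbation, the correction
leaves at most a fraction $\gamma^2$ of the energy error of PET
(Theorem~\ref{thm:pert}).

Finally, for nonlinear problems with a $C^2$ energy, we bound the
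asymptotic rate at a nondegenerate local minimizer
(Theorem~\ref{thm:ksrate}). We also show that convergence to such a
minimizer takes place for almost all data (Theorem~\ref{thm:generic}).
All of our results count outer iterations, and assume
that~\eqref{eqn:run} is solved exactly.

\medskip
\noindent\textbf{Organization:}

Section~\ref{sec:linear} treats linear problems, and
Section~\ref{sec:pert} applies the results to the perturbative
correction. Nonlinear problems are studied in
Section~\ref{sec:nonlinear}. Section~\ref{sec:examples} contains the
examples that prove sharpness, and Section~\ref{sec:conclusion}
concludes.

\section{Alternating PET for linear problems}\label{sec:linear}

Let $H$ have orthonormal eigenvectors $\psi_1,\dots,\psi_N$ and a gap
$g>0$. Let $P_*$ be the projector onto the first $N_e$ of them, and put
$Q_*=I-P_*$, $E=\Tr[HP_*]$ and $N_u=N-N_e$. Shifting $H$ does not change
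the runs. In the proofs of this section we therefore assume that
\begin{equation}\label{eqn:normal}
  \lambda_{N_e}=0,\qquad\text{so that the spectrum of $H$ lies in }
  [-W,0]\cup[g,\infty).
\end{equation}

We write $H|_{\cU}$ for the compression of $H$ to a subspace $\cU$. If
$\cU$ has dimension $N_u$ and projector $Q$, we define
\[
  e(\cU)=\Tr[H(I-Q)]-E,\qquad
  \eta(\cU)=\lambda_{\min}(H|_{\cU})-\lambda_{N_e}.
\]
The min-max theorem gives $\eta(\cU)\le g$. With $P=I-Q$, we also have
\begin{equation}\label{eqn:coercive}
  e(\cU)=\Tr[HQ_*P]-\Tr[HP_*Q]\ge g\Tr[Q_*P]
  =\frac g2\norm{P-P_*}_F^2 .
\end{equation}
For a run we put $\cU_k=\ran Q_k$, $e_k=e(\cU_k)=E_k-E$ and
$\eta_k=\eta(\cU_k)$. Thus $\lambda_{N_e}+\eta_k$ is the lowest
unoccupied eigenvalue of the $k$-th subproblem.

\subsection{Convergence rate}

\begin{prop}[The unoccupied space]\label{prop:dual}
For $k\ge0$, every subspace $\cV\subset\ker F_k$ of dimension $N_u$
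satisfies $e_{k+1}\le e(\cV)$ and $\eta_{k+1}\ge\eta(\cV)$. For $k\ge1$
we have $\cU_k+H\cU_k\subset\ker F_k$.
\end{prop}

\begin{proof}
By Ky Fan's principle~\cite{HJ}, $\ran F_{k+1}$ is spanned by
eigenvectors of $H|_{\ker F_k}$ belonging to its lowest eigenvalues.
Hence $\cU_{k+1}$ is spanned by eigenvectors belonging to the $N_u$
highest ones. Among the subspaces of $\ker F_k$ of this dimension, it
maximizes both the trace and the lowest eigenvalue of the compression of
$H$. This proves the first claim. The same description of step $k$ gives
$F_kHQ_k=0$, which proves the second.
\end{proof}

We may therefore compare $\cU_{k+1}$ with $p(H)\cU_k$ for a polynomial
$p$ of degree one. The next estimate describes the effect of such a
filter on the energy.

\begin{prop}[Trace estimate]\label{prop:trace}
Assume~\eqref{eqn:normal}, and let $\eta=\eta(\cU)>0$ and $\sigma\ge0$.
Let $w$ be a function on the spectrum of $H$ such that $0\le w\le1$ for
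$\lambda\le0$, while $w(\lambda)/(1+\sigma\lambda)$ is nondecreasing and
at least $1$ for $\lambda\ge g$. Then $\cU_w:=w(H)^{1/2}\cU$ has
dimension $N_u$, and
\[
  e(\cU_w)\le\frac{e(\cU)}{1+\sigma\eta}.
\]
\end{prop}

\begin{proof}
Write $H=\diag(H_o,H_u)$ with $H_o\le0$ and $H_u\ge g$. Since $\eta>0$,
the space $\cU$ meets $\ran P_*$ only in $0$. It is thus a graph
$\{(Tu,u):u\in\ran Q_*\}$, and $\cU_w$ is a graph as well. We pass from
the weight $1$ to $w$ through two intermediate weights. Both are equal
to $1$ for $\lambda\le0$, and for $\lambda\ge g$ they are
$w_0=1+\sigma\lambda$ and $w_1=w$.

We first treat $w_0$. Put $G=I+T^*T$ and $J=-T^*H_oT\ge0$. The
definition of $\eta$ gives $H_u-J\ge\eta G$, and hence
$M:=G^{-1/2}H_uG^{-1/2}\ge\eta$. The space $\cU_{w_0}$ consists of the
vectors $(Tu,(I+\sigma H_u)^{1/2}u)$. In the variable $u$, its Gram
matrix is $G+\sigma H_u$, and the quadratic form of $H$ is
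$H_u+\sigma H_u^2-J$. Therefore
\begin{align*}
  e(\cU_{w_0})
  &=\Tr H_u-\Tr\bigl[(G+\sigma H_u)^{-1}(H_u+\sigma H_u^2-J)\bigr]\\
  &=\Tr\bigl[(G+\sigma H_u)^{-1}\bigl((G-I)H_u+J\bigr)\bigr]\\
  &=\Tr\bigl[(G-I)M(I+\sigma M)^{-1}\bigr]
    +\Tr\bigl[G^{-1/2}JG^{-1/2}(I+\sigma M)^{-1}\bigr].
\end{align*}
For $\sigma=0$ this expression is $e(\cU)$. Since $G-I\ge0$, $J\ge0$ and
$M\ge\eta$, we obtain $e(\cU_{w_0})\le e(\cU)/(1+\sigma\eta)$.

It remains to show that $e(\cU_w)\le e(\cU_{w_1})\le e(\cU_{w_0})$. Let
$v_t$ be a smooth family of positive weights, let $Q=Q(t)$ be the
projector onto $\cU_{v_t}$, and put $D=\partial_t\log v_t(H)$, with
eigenvalues $d_j$. Then $2\dot Q=(I-Q)DQ+QD(I-Q)$. With
$Q_{jl}=\psi_j^*Q\psi_l$, this gives
\begin{equation}\label{eqn:flow}
  -\frac{d}{dt}e(\cU_{v_t})=\Tr[H\dot Q]
  =\sum_jd_j\,\psi_j^*Q(\lambda_j-H)Q\psi_j
  =\frac12\sum_{j,l}(d_j-d_l)(\lambda_j-\lambda_l)|Q_{jl}|^2 .
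\end{equation}
For $v_t=w_0^{1-t}w_1^t$, the number $d_j$ is a nondecreasing function
of $\lambda_j$. The last sum in~\eqref{eqn:flow} is then nonnegative,
and so $e(\cU_{w_1})\le e(\cU_{w_0})$.

For $v_t=(1-t)w_1+tw$ with $0\le t<1$, we have $d_j\le0$ when
$\lambda_j\le0$, and $d_j=0$ otherwise. Moreover
$\lambda v_t(\lambda)\ge\lambda$ on the spectrum, so $H|_{\cU}\ge0$
implies $QHQ\ge0$. Every term of the first sum in~\eqref{eqn:flow} is
then nonnegative. Letting $t\to1$ gives $e(\cU_w)\le e(\cU_{w_1})$.
\end{proof}

\begin{thm}[Convergence rate]\label{thm:rate}
If a run satisfies $\eta_k>0$ for some $k\ge1$, then
$\eta_{k+1}\ge\eta_k$ and
\begin{equation}\label{eqn:contract}
  \frac{E_{k+1}-E}{\eta_{k+1}}\le\gamma^2\,\frac{E_k-E}{\eta_k}.
\end{equation}
In particular, if $\eta_1>0$, then for all $k\ge1$
\begin{equation}\label{eqn:rate}
  \frac g2\norm{P_{k+1}-P_*}_F^2\le E_{k+1}-E
  \le\frac{g}{\eta_1}\,\gamma^{2k}\,(E^{\PET}-E).
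\end{equation}
A run converges to $P_*$ if and only if $\eta_k>0$ for some $k$.
\end{thm}

\begin{proof}
If $W=0$, then $H\cU_k=\ran Q_*$, and Proposition~\ref{prop:dual} gives
$e_{k+1}=0$ and $\eta_{k+1}=g$. Let $W>0$, and set $\eta=\eta_k$,
\[
  p(\lambda)=1+\frac{2\lambda}{W},\qquad
  \sigma=\frac{4(W+g)}{W^2},\qquad \cV=p(H)\cU_k .
\]
Then $p^2\le1$ on $[-W,0]$, $1+\sigma g=p(g)^2=\gamma^{-2}$, and
\[
  \frac{p(\lambda)^2}{1+\sigma\lambda}
  =1+\frac{4(\lambda-g)}{W^2}\cdot\frac{\lambda}{1+\sigma\lambda}
\]
is increasing for $\lambda\ge g$. The space $\cV$ is the image of
$|p(H)|\,\cU_k$ under a unitary matrix that commutes with $H$. Hence
Propositions~\ref{prop:dual} and~\ref{prop:trace}, with $w=p^2$, give
\begin{equation}\label{eqn:estep}
  e_{k+1}\le e(\cV)\le\frac{e_k}{1+\sigma\eta}.
\end{equation}

The bound on $\eta_{k+1}$ is the classical one for a power
step~\cite{Knyazev}, and we include its short proof. Let
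$c=(1+\sigma g)/(1+\sigma\eta)$, so that $1\le c\le1+\sigma g$ and
$c\eta\le g$. We claim that on the spectrum of $H$,
\[
  p(\lambda)^2(\lambda-c\eta)\ge c(\lambda-\eta).
\]
For $\lambda\le0$ the left side is at least
$\lambda-c\eta\ge c(\lambda-\eta)$. For $\lambda\ge g$ it is at least
$(1+\sigma g)(\lambda-c\eta)$. This linear function agrees with the
right side at $\lambda=g$, and its slope is at least $c$. The claim
follows. Since $H-\eta\ge0$ on $\cU_k$, the claim gives $H-c\eta\ge0$ on
$\cV$. Thus $\eta_{k+1}\ge c\eta$, and dividing~\eqref{eqn:estep} by
this inequality proves~\eqref{eqn:contract}.

The bound~\eqref{eqn:rate} follows from~\eqref{eqn:coercive} and
$\eta_k\le g$, and the same argument can be started at any $k$ with
$\eta_k>0$. Conversely, $P_k\to P_*$ implies $\eta_k\to g>0$.
\end{proof}

\begin{rem}
For steepest descent on the occupied orbitals, the corresponding rate
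has $\lambda_N-\lambda_{N_e+1}$ in the place of $W$. It therefore tends
to $1$ as a planewave cutoff is increased, whereas $\gamma$ involves
only the lowest $N_e+1$ eigenvalues. The hypothesis $\eta_k>0$ can also
be certified without knowing $\lambda_{N_e}$. Indeed
$\lambda_{N_e}\le\lambda_{\max}(H|_{\ran P_k})$, so it suffices that the
lowest unoccupied eigenvalue of the subproblem exceeds this number.
\end{rem}

\subsection{Choice of the initial bath}

\begin{thm}[Convergence to the ground state]\label{thm:basin}
Every run converges to $P_*$ under each of the following conditions.
\begin{enumerate}
\item[(a)] The number $\sin\theta:=\norm{Q_*P_{0,b}}$ satisfies
  $\sin^2\theta<g/(W+g)$. In this case
  $\eta_1\ge g-(W+g)\sin^2\theta$.
\item[(b)] We have $P_{0,b}\le P_0$, where $P_0\in\cG_{N_e}$ is the
  ground state of a Hermitian matrix $H_0$ with gap $g_0$, and
  $\norm{H-H_0}<g_0/2$. In this case $\eta_1\ge g_0-2\norm{H-H_0}$.
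\item[(c)] We have $W<g$, and $P_{0,b}$ is arbitrary. In this case
  $\norm{Q_*F_{k+1}}\le(W/g)^{k}$ for $k\ge1$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Since $\sin\theta<1$, the projector $P_*$ is injective on
$\ran P_{0,b}$. So $\ran P_*\cap\ker P_{0,b}$ has dimension $N_s$. Let
$P\in\cG_{N_e}$ project onto the sum of this space and $\ran P_{0,b}$.
Then $\norm{Q_*P}=\sin\theta$, and since $P$ and $P_*$ have the same
rank, $\norm{P_*(I-P)}=\sin\theta$ as well. A unit vector $u\in\ker P$
therefore satisfies $u^*Hu\ge g-(W+g)\sin^2\theta$. We apply
Proposition~\ref{prop:dual} with $\cV=\ker P$, and then
Theorem~\ref{thm:rate}.

(b) Take $\cV=\ker P_0\subset\ker P_{0,b}$. Replacing $H_0$ by $H$
changes each of $\lambda_{\min}(H_0|_{\cV})$ and $\lambda_{N_e}(H_0)$ by
at most $\norm{H-H_0}$. So $\eta(\cV)\ge g_0-2\norm{H-H_0}$, and we
conclude as in (a).

(c) Write $F_k=\Phi_k\Phi_k^*$ with $\Phi_k^*\Phi_k=I$, and put
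$\Lambda_k=\Phi_k^*H\Phi_k$ and $C_k=\Phi_k^*H\Phi_{k+1}$. The identity
$Q_{k+1}HF_{k+1}=0$ reads
\begin{equation}\label{eqn:sylvester}
  H\Phi_{k+1}-\Phi_{k+1}\Lambda_{k+1}=\Phi_kC_k .
\end{equation}
For $k\ge1$, Cauchy interlacing gives $-W\le\Lambda_k\le0$. Since
$C_k=\Phi_k^*(H+W)\Phi_{k+1}$ and $H+W\ge0$, the Cauchy-Schwarz
inequality gives $\norm{C_k}\le W$. By~\eqref{eqn:sylvester},
\[
  Q_*\Phi_{k+1}=\int_0^\infty e^{-tH}Q_*\Phi_kC_k\,e^{t\Lambda_{k+1}}\,dt,
  \qquad\text{so}\qquad
  \norm{Q_*\Phi_{k+1}}\le\frac Wg\norm{Q_*\Phi_k}.
\]
This proves the stated bound. Hence $F_k$ satisfies condition (a) for
large even $k$.
\end{proof}

Conditions (a) and (c) do not refer to a reference Hamiltonian. They
allow strong perturbations and a change in the number of electrons, both
of which occur in the atom substitutions studied in~\cite{LZ}.

\subsection{Many fragments}

Now let $P=F^1+\dots+F^m\in\cG_{N_e}$ be a sum of mutually orthogonal
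projectors. To \emph{update} fragment $j$ means to replace $F^j$ by a
PET solution for the bath $P-F^j$.

\begin{thm}[Many fragments]\label{thm:many}
Suppose that the initial projector $P$ satisfies
$\eta_0:=\eta(\ker P)>0$, and let $e_0=e(\ker P)$. At each step, update
a fragment chosen uniformly and independently at random. Then the
expected energy error after $k$ steps is at most
\[
  \Bigl(1-\frac{\eta_0}{m(W+\eta_0)}\Bigr)^ke_0 .
\]
\end{thm}

\begin{proof}
Let $\cU$ be the current unoccupied space, and let $Q$ be its projector.
By the first claim of Proposition~\ref{prop:dual}, an update cannot
decrease $\eta(\cU)$, so $\eta(\cU)\ge\eta_0$. Put $K=H+W\ge0$, let $Q'$
be the projector onto $K^{1/2}\cU$, and let
$\tilde K=K^{1/2}Q'K^{1/2}$. Then $0\le\tilde K\le K$, the rank of
$\tilde K$ is at most $N_u$, and $\tilde KQ=KQ$.

Let $\Delta_j$ be the decrease of the energy when fragment $j$ is
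updated. Then $\Delta_j+\Tr[KQ]$ is the sum of the $N_u$ highest
eigenvalues of the compression of $K$ to $\ran(Q+F^j)$. Replacing $K$ by
$\tilde K$ can only lower this sum, and by the rank bound it turns the
sum into the full trace $\Tr[\tilde K(Q+F^j)]$. Hence
$\Delta_j\ge\Tr[\tilde KF^j]$, and
\[
  \sum_{j=1}^m\Delta_j\ge\Tr\tilde K-\Tr[KQ]
  =e(\cU)-e(K^{1/2}\cU)\ge\frac{\eta_0}{W+\eta_0}\,e(\cU).
\]
For $W>0$, the last step is Proposition~\ref{prop:trace} with
$w=1+\lambda/W$ and $\sigma=1/W$. For $W=0$, it holds because
$K^{1/2}\cU=\ran Q_*$. Dividing by $m$ and taking expectations completes
the proof.
\end{proof}

A sweep of $m$ updates thus multiplies the bound by at most
$\exp(-\eta_0/(W+\eta_0))$, whatever the value of $m$, and no coarse
space is needed. The hypothesis holds for every splitting of the
projector $P_0$ in Theorem~\ref{thm:basin}(b).

\section{The perturbative correction for linear problems}\label{sec:pert}

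Fix a reference matrix $H_0$ with ground state $P_0\in\cG_{N_e}$, and
let $g_0>0$, $W_0$ and $\gamma_0$ be its quantities~\eqref{eqn:gamma}.
Fix a bath $P_{0,b}=\Psi_{0,b}\Psi_{0,b}^*\le P_0$, and put
$\Lambda_{0,b}=\Psi_{0,b}^*H_0\Psi_{0,b}$. Let $\Psi_u$ be an
orthonormal basis of $\ker P^{\PET}$, and put
$\Lambda_u=\Psi_u^*H\Psi_u$ and $R=\Psi_u^*H\Psi_{0,b}$. In this
notation, the correction of~\cite[Section 3]{LZ} solves
\begin{equation}\label{eqn:first}
  R+\Lambda_uX^{(1)}=X^{(1)}\Lambda_{0,b}
\end{equation}
and sets
\[
  P^{\pert}=P^{\PET}+\bigl(\Psi_uX^{(1)}\Psi_{0,b}^*+\text{h.c.}\bigr),
  \qquad
  E^{\pert}=\Tr[P^{\PET}HP^{\pert}]=E^{\PET}+\Tr[R^*X^{(1)}].
\]
The derivation there is formal, because the coupling between the system
and the bath need not be small. We can now estimate its effect for every
bath.

\begin{thm}[Gain from the correction]\label{thm:pert}
As $\varepsilon:=\norm{H-H_0}\to0$, we have
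$P^{\pert}=P_2+\Or(\varepsilon^2)$ and
$E^{\pert}=E_2+\Or(\varepsilon^3)$. Moreover
\begin{equation}\label{eqn:gain}
  |E^{\pert}-E|\le\gamma_0^2\,(E^{\PET}-E)+\Or(\varepsilon^3).
\end{equation}
\end{thm}

\begin{proof}
Since $P_0$ is feasible in the first step,
$e_1\le\Tr[HP_0]-E=\Or(\varepsilon^2)$. By~\eqref{eqn:coercive},
$P_1=P_*+\Or(\varepsilon)$, and hence $R=\Or(\varepsilon)$. The second
step finds the lowest $N_b$ eigenvectors of
\[
  H|_{\ker F_1}=\begin{bmatrix}H_{bb}&R^*\\R&\Lambda_u\end{bmatrix},
  \qquad H_{bb}=\Lambda_{0,b}+\Or(\varepsilon).
\]
We have $\Lambda_{0,b}\le\lambda_{N_e}(H_0)$, while
Proposition~\ref{prop:dual} with $\cV=\ker P_0$ gives
$\Lambda_u\ge\lambda_{N_e+1}(H_0)-\varepsilon$. The spectra of the
diagonal blocks are thus separated by at least $g_0-2\varepsilon$. So
$\ran F_2$ is spanned by the columns of $\Psi_{0,b}+\Psi_uX$ with
$X=\Or(\varepsilon)$. The invariance of this space gives
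\[
  R+\Lambda_uX=X(H_{bb}+R^*X),\qquad E_2=E_1+\Tr[R^*X].
\]
Subtracting~\eqref{eqn:first} and using the separation again, we find
$X-X^{(1)}=\Or(\varepsilon^2)$. This proves the first two claims.

Finally, \eqref{eqn:rate} gives $0\le e_2\le(g/\eta_1)\gamma^2e_1$. By
Theorem~\ref{thm:basin}(b), the factor $(g/\eta_1)\gamma^2$ equals
$\gamma_0^2+\Or(\varepsilon)$, and~\eqref{eqn:gain} follows.
\end{proof}

The correction is thus a linearized second step of alternating PET. For
example, to leading order it divides the energy error by at least $9$
when $W_0\le g_0$.

\section{Alternating PET for nonlinear problems}\label{sec:nonlinear}

We return to~\eqref{eqn:energy}, and assume in this section that
$E_{\Hxc}$ is of class $C^2$ on $\cG_{N_e}$. We use the inner product
$\langle X,Y\rangle=\operatorname{Re}\Tr[X^*Y]$ and its norm $|X|$. The
letter $c$ denotes positive constants that do not depend on $k$.

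The tangent vectors at $P$ are $X+X^*$ with $X=(I-P)XP$. Define the
gradient $R(P)=(I-P)R(P)P$ by $d\cE(X+X^*)=2\langle R(P),X\rangle$. It
is the sum of $(I-P)H_LP$ and a $C^1$ function of $P$ alone. Every run
satisfies
\begin{equation}\label{eqn:EL}
  F_kF_{k-1}=0,\qquad R(F_k+F_{k-1})F_k=0 .
\end{equation}

Now let $P_*$ denote any critical point, and let $Q_*=I-P_*$. The
Hessian $\cJ X=dR(X+X^*)$ is a self-adjoint operator on the real space
$\cT=\{X:X=Q_*XP_*\}$, and $P_*$ is called nondegenerate if $\cJ$ is
invertible. A splitting $P_*=S_*+B_*$ into projectors of ranks $N_s$ and
$N_b$ gives $\cT=\cT S_*\oplus\cT B_*$. Accordingly, we write
\[
  \cJ=\begin{bmatrix}A&C\\C^*&D\end{bmatrix},\qquad
  \cJ_d=\diag(A,D),\qquad \cJ_o=\cJ-\cJ_d .
\]

\subsection{Convergence rate}

\begin{prop}[Limits of a run]\label{prop:limit}
All accumulation points of $(P_k)$ are critical points with the same
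energy. If $P_k$ converges to a nondegenerate critical point $P_*$, then
$F_{2k+1}\to S_*$ and $F_{2k}\to B_*$ for a splitting of $P_*$ with
$A\ge0$ and $D\ge0$.
\end{prop}

\begin{proof}
Let $R=R(P_k)$. By~\eqref{eqn:EL}, $(R-R^*)F_k=0$. So the curve
$e^{-t(R-R^*)}P_ke^{t(R-R^*)}$ keeps $F_k$ fixed and is feasible in step
$k+1$. Its energy is at most $E_k-2t|R|^2+ct^2|R|^2$, and therefore
\[
  |R(P_k)|^2\le c\,(E_k-E_{k+1}).
\]
Since $E_k$ is nonincreasing and bounded, this proves the first claim.

Near a nondegenerate critical point we have $|P-P_*|\le c|R(P)|$ and
$\cE[P]-\cE[P_*]\le c|P-P_*|^2$. For large $k$ it follows that
\[
  0\le E_k-\cE[P_*]\le c\,|P_k-P_*|^2\le c'(E_k-E_{k+1}).
\]
So $E_k$ and $P_k$ converge geometrically, and the differences
$F_{k+1}-F_{k-1}=P_{k+1}-P_k$ are summable. This gives the limits $S_*$
and $B_*$.

The relation~\eqref{eqn:run} is preserved under limits, since a
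competitor for the limiting bath can be carried to nearby baths by
unitary matrices tending to $I$. Hence each of $S_*$ and $B_*$ is a
minimizer when the other is frozen, which gives $A\ge0$ and $D\ge0$.
\end{proof}

Suppose that $P_*$ is the projector onto the lowest $N_e$ eigenvectors
of the self-consistent Hamiltonian $H_*=H_L+V_{\Hxc}[P_*]$, and that
$H_*$ has a positive gap. We then say that $P_*$ satisfies the strict
\emph{aufbau} principle, and we define $\Omega X=H_*X-XH_*$ on $\cT$.
The operator $\Omega^{-1}\cJ$ is the one that governs self-consistent
field iterations~\cite{CKL}. It is the identity for linear problems.

\begin{thm}[Asymptotic rate]\label{thm:ksrate}
If a run converges to a nondegenerate local minimizer $P_*$, then
$r:=\limsup_k|P_k-P_*|^{1/k}<1$. If $P_*$ also satisfies the strict
aufbau principle, then
\[
  r\le\frac{\kappa-1}{\kappa+1},\qquad
  \kappa=\frac\beta\alpha\Bigl(1+\frac Wg\Bigr).
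\]
Here $W$ and $g$ are those of $H_*$, and $\alpha$ and $\beta$ are the
lowest and highest eigenvalues of $\Omega^{-1}\cJ$.
\end{thm}

\begin{proof}
Let $\bar F_k=S_*$ for odd $k$ and $\bar F_k=B_*$ for even $k$, and put
$u_k=Q_*F_k\bar F_k$. Since $Q_*F_k-u_k=Q_*F_k(F_k-\bar F_k)$, we have
$Q_*F_k=u_k+o(|u_k|)$. The local coordinate $Q_*P_kP_*$ of $P_k$ is
therefore $u_k+u_{k-1}+o(|u_k|+|u_{k-1}|)$. By~\eqref{eqn:EL},
\[
  0=\langle R(P_k),Q_*F_k\rangle
  =\langle\cJ(u_k+u_{k-1}),u_k\rangle
   +o\bigl(|u_k|(|u_k|+|u_{k-1}|)\bigr).
\]
Let $|X|_{\cJ}^2=\langle X,\cJ X\rangle$, and let $\gamma_*<1$ be the
cosine of the angle between $\cT S_*$ and $\cT B_*$ in this norm. Then
$|u_k|_{\cJ}\le(\gamma_*+o(1))|u_{k-1}|_{\cJ}$, so $r\le\gamma_*$.

We bound $\gamma_*$ as in Wielandt's inequality~\cite{HJ}. The form
$q(X)=\Tr[X^*(H_*-\lambda_{N_e})X]$ satisfies
$q(X)\le\langle X,\Omega X\rangle\le(1+W/g)q(X)$ on $\cT$. It also
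satisfies $q(x+y)=q(x-y)$ for $x\in\cT S_*$ and $y\in\cT B_*$. Choosing
$|x|_{\cJ}=|y|_{\cJ}=1$ with $\langle x,\cJ y\rangle=\gamma_*$, we get
\[
  \frac{1+\gamma_*}{1-\gamma_*}
  =\frac{|x+y|_{\cJ}^2}{|x-y|_{\cJ}^2}\le\kappa. \qedhere
\]
\end{proof}

For linear problems the bound equals $\gamma$. If $P_*$ is the unique
global minimizer and is nondegenerate, then a small sublevel set of
$\cE$ contains no other critical point. By
Proposition~\ref{prop:limit}, every run with $E^{\PET}$ close enough to
$\cE[P_*]$ then converges to $P_*$.

\subsection{Global convergence}

A run can stall at a saddle point (Section~\ref{sec:stall}). The next
result shows that this is exceptional.

\begin{thm}[Generic convergence]\label{thm:generic}
Fix $E_{\Hxc}$ of class $C^2$. For almost every Hermitian $H_L$ the
following holds: for almost every $P_{0,b}\in\cG_{N_b}$, every run
converges linearly to a nondegenerate local minimizer of $\cE$. In the
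linear case, for every $P_{0,b}$ and almost every $H$, every run
converges to the ground state.
\end{thm}

The splitting of $P_*$ is never isolated, and~\eqref{eqn:run} need not
define a smooth map. We therefore work with the
equations~\eqref{eqn:EL}. The proof uses two propositions.

\begin{prop}[Saddle points]\label{prop:saddle}
Let $P_*=S_*+B_*$ be a critical point such that $A\ge0$, $D\ge0$, and
$\cJ$ is invertible with a negative eigenvalue. Then $S_*$ and $B_*$
have open neighborhoods with the following property. Consider the
sequences $(F_k)_{k\ge1}$ that satisfy~\eqref{eqn:EL} for $k\ge2$, and
whose odd and even terms stay in the respective neighborhoods. Their
first terms form a null subset of $\cG_{N_s}$.
\end{prop}

\begin{proof}
We use the charts $(x,z)=(Q_*SS_*,B_*SS_*)$ for $S$ near $S_*$, and
$(y,z')=(Q_*BB_*,-B_*BS_*)$ for $B$ near $B_*$. On the manifold of pairs
with $BS=0$, the functions $R(S+B)S$, $R(S+B)B$ and $z-z'$ are $C^1$.
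Their differentials at $(S_*,B_*)$ are $Ax+Cy$, $C^*x+Dy$ and $0$.

Take two of the sequences. Let $(u_k,\zeta_k)$ be the difference of the
coordinates of their $k$-th terms, and let $d_k=|u_k|+|\zeta_k|$. Given
$\epsilon>0$, the neighborhoods can be chosen so that for $k\ge2$,
\begin{equation}\label{eqn:diff}
  \cJ_du_k+\cJ_ou_{k-1}=r_k,\qquad \zeta_k-\zeta_{k-1}=r_k',\qquad
  |r_k|+|r_k'|\le\epsilon(d_k+d_{k-1}).
\end{equation}
The constants below depend only on $\cJ$ and the splitting.

The polynomial $\det(\cJ_d+t\cJ_o)$ is nonzero at $t=1$. We can thus fix
$\rho\in(0,1)$ such that it has no zero on the circle $|t|=\rho$, and
such that $\cJ_d+\rho\cJ_o$ has a negative eigenvalue. The sequences are
bounded, so their generating functions $\hat u(t)=\sum_ku_kt^k$, and so
on, converge for $|t|<1$. They satisfy
\[
  (\cJ_d+t\cJ_o)\hat u=t\cJ_du_1+\hat r,\qquad
  (1-t)\hat\zeta=t\zeta_1+\hat r' .
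\]
By Parseval's identity on $|t|=\rho$, the finite number
$a=(\sum_k\rho^{2k}d_k^2)^{1/2}$ satisfies $a\le c(d_1+\epsilon a)$. For
small $\epsilon$ we conclude that $d_k\le c\rho^{-k}d_1$, and hence
$|r_k|\le c\epsilon\rho^{-k}d_1$.

We claim that there is a nonzero $\ell\in\cT S_*$, independent of
$\epsilon$ and of the sequences, such that
\begin{equation}\label{eqn:cone}
  |\langle\ell,u_1\rangle|\le c\epsilon d_1 .
\end{equation}
Suppose first that $Dv=0$ for some $v\ne0$. Then $\ell=Cv$ is nonzero
because $\cJ$ is invertible, and~\eqref{eqn:diff} with $k=2$ gives
$\langle\ell,u_1\rangle=\langle v,r_2\rangle$.

Otherwise $D>0$, and we put $M=CD^{-1}C^*$. The Schur complement
$A-\rho^2M$ has a negative eigenvalue, while $A\ge0$. So $Av=\tau Mv$
for some $v\ne0$ and $\tau\in[0,\rho^2)$. The vector $\ell=Mv$ is
nonzero because $A-M$ is invertible. For odd $k$, \eqref{eqn:diff} gives
$Au_{k+2}=Mu_k+r_{k+2}-CD^{-1}r_{k+1}$, and therefore
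\[
  |\langle\ell,u_k\rangle|\le\tau|\langle\ell,u_{k+2}\rangle|
  +c\epsilon\rho^{-k}d_1 .
\]
Iterating from $k=1$ proves~\eqref{eqn:cone}, since $\tau<\rho^2$.

Now choose $\epsilon$ with $c\epsilon<|\ell|$. The
inequality~\eqref{eqn:cone} extends to the closure of the set of first
terms. In the chart, this closure meets each line parallel to $(\ell,0)$
at most once, and so it is null by Fubini's theorem.
\end{proof}

\begin{prop}[Null sets]\label{prop:null}
Let $N_s\le N_b$. For almost every $H_L$, and every null set
$Z\subset\cG_{N_s}$, the following two sets are null:
\begin{enumerate}
\item[(i)] the set of first entries $B\in\cG_{N_b}$ of pairs $(B,S')$
  that satisfy~\eqref{eqn:EL} and have $S'\in Z$;
\item[(ii)] the set of first entries $S\in\cG_{N_s}$ of triples
  $(S,B,S')$ whose consecutive entries satisfy~\eqref{eqn:EL} and that
  have $S'\in Z$.
\end{enumerate}
\end{prop}

\begin{proof}
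We treat both cases together. Let $\mathcal{M}$ be the connected real
analytic manifold of pairs, or triples, $\xi$ whose consecutive entries
are orthogonal. Let $\cG$ be the manifold containing the first entry.
The equations are $R(B+S')S'=0$ and, for triples, $R(S+B)B=0$. We write
them as $f(H_L,\xi)=0$, where $f(H_L,\cdot)$ is a $C^1$ section of an
analytic vector bundle over $\mathcal{M}$. The real rank of this bundle
is $2N_uN_s$ for pairs and $2N_uN_e$ for triples. In both cases it
equals $\dim\mathcal{M}-\dim\cG$.

The map $H_L\mapsto f(H_L,\xi)$ is affine. It is also onto, because the
two equations involve the independent blocks $(I-B)H_L(I-B)$ and
$(I-B)H_LB$. So $\mathcal{I}=\{f=0\}$ is a $C^1$ bundle of affine spaces
over $\mathcal{M}$. Its fibers are translates of those of
$\mathcal{I}_0$, the corresponding set for $E_{\Hxc}=0$, which is a
connected analytic manifold. We call a solution \emph{regular} if the
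derivative of $f$ in $\xi$, at fixed $H_L$ and $S'$, is onto.

We first exhibit a regular point of $\mathcal{I}_0$. Take $S'=S$ and
$Q=I-S-B$. Since $N_s\le N_b$, there is a matrix $\Gamma=B\Gamma S$ that
is injective on $\ran S$. Let $H_L=Q+\Gamma+\Gamma^*$. Then $R(S+B)=0$
and $\cJ X=X-X(\Gamma+\Gamma^*)$. At fixed $S'$, the variations of $S$
and $B$ are given by $x=QxS$ and $y=QyB$. The derivative is
$y\mapsto-y\Gamma$ for pairs, and
$(x,y)\mapsto(-y\Gamma,\,y-x\Gamma^*)$ for triples. The first map is
onto and the second is bijective.

By analyticity, almost every point of $\mathcal{I}_0$ is regular. So for
almost every $\xi$ there is a regular point $(K,\xi)\in\mathcal{I}_0$.
In a local trivialization the derivative is affine in $H_L$. Hence if
$(H_L,\xi)\in\mathcal{I}$, then $(H_L+tK,\xi)\in\mathcal{I}$ is regular
for large $t$. The nonregular points of this fiber thus form a proper
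algebraic subset. It follows that the nonregular points form a closed
null subset of $\mathcal{I}$.

The map that sends a point of $\mathcal{I}$ to $H_L$ and the first entry
of $\xi$ is a $C^1$ map between manifolds of equal dimension. Such maps
send null sets to null sets. By Fubini's theorem, for almost every $H_L$
the first entries of the nonregular solutions form a null subset of
$\cG$.

Fix such an $H_L$. The regular solutions $\xi$ form a $C^1$ manifold of
dimension $\dim\cG$, on which $\xi\mapsto S'$ is a submersion. Those
with $S'\in Z$ are a null subset of this manifold, and so their first
entries are a null subset of $\cG$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
The set $\{(H_L,P):R(P)=0\}$ is a $C^1$ manifold with the same dimension
as the space of Hermitian matrices. Its projection to $H_L$ is proper,
and the regular values are the matrices for which all critical points
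are nondegenerate. By Sard's theorem they form an open set of full
measure. Near a regular value there are finitely many critical points
$P^i$, and they are $C^1$ functions of $H_L$. The difference of two
critical values has the nonzero differential
$\delta H_L\mapsto\Tr[\delta H_L(P^i-P^j)]$. So for almost every $H_L$,
the critical points are nondegenerate and have distinct energies.

Assume that $N_s\le N_b$, and fix such an $H_L$ for which
Proposition~\ref{prop:null} also holds. By Proposition~\ref{prop:limit},
every run converges, and its limiting splitting has $A,D\ge0$. The
splittings to which Proposition~\ref{prop:saddle} applies are covered by
countably many of the products of neighborhoods given there. Let $Z$ be
the union of the corresponding null sets. If the limit of a run is not a
local minimizer, then $F_{2j+1}\in Z$ for some $j$. Applying
Proposition~\ref{prop:null}(ii) $j$ times, and then part (i), shows that
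$F_0$ lies in a null set depending only on $j$. If $N_s>N_b$, we
exchange the names of the two parts and apply part (ii) to the even
terms. Together with Theorem~\ref{thm:ksrate}, this proves the first
statement.

In the linear case almost every $H$ has $g>0$. The Hessian at a critical
point is $X\mapsto HX-XH$, which is positive definite only at the ground
state. By Theorem~\ref{thm:rate}, a run fails to converge to the ground
state exactly when $\eta_k\le0$ for all $k$. This condition
and~\eqref{eqn:run} are closed in $(H,(F_k))$, and the space of
sequences is compact. So the pairs $(H,P_{0,b})$ that admit a failing
run form a relatively closed subset of $\{g>0\}$, which is null by the
first statement. This set is invariant under simultaneous unitary
conjugation. Its sections at fixed $P_{0,b}$ therefore all have the same
measure, and this measure is zero.
\end{proof}

\section{Examples}\label{sec:examples}

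We now show that the constants in Theorems~\ref{thm:rate},
\ref{thm:basin} and~\ref{thm:pert} cannot be improved, in the senses
stated below. The first three constructions work for any Hermitian
matrix with $g>0$ and $W>0$, and for any $N_s$ and $N_b$, except that
stalling requires $W\ge g$. We assign $N_b-1$ of the eigenvectors
$\psi_2,\dots,\psi_{N_e-1}$ to the bath, and the other $N_s-1$ to the
system. Each part then needs one more unit vector.

\subsection{The rate}

Let $\mathcal{Y}=\operatorname{span}\{\psi_1,\psi_{N_e},\psi_{N_e+1}\}$,
and complete the bath with
\[
  x_0=\cos t\,\frac{\psi_1+\psi_{N_e}}{\sqrt2}+\sin t\,\psi_{N_e+1},
  \qquad t>0\text{ small}.
\]
Let $x_k$ be the lower eigenvector of the compression of $H$ to
$\mathcal{Y}\cap x_{k-1}^\perp$. By interlacing, $\lambda_{N_e}$ lies
between the two eigenvalues of this compression. So the vectors $x_k$,
together with the assigned eigenvectors, form a run.

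As $t\to0$, we have $\eta_1\to g$ and $e_1\to0$. By~\eqref{eqn:rate},
the sum of the norms $\norm{F_{k+1}-F_{k-1}}=\norm{P_{k+1}-P_k}$ then
tends to $0$. Up to phases, $x_k$ therefore tends to
$(\psi_1\pm\psi_{N_e})/\sqrt2$, with alternating signs and uniformly in
$k$. For $y_k=\psi_{N_e+1}^*x_k$, equation~\eqref{eqn:sylvester} gives
\[
  \frac{|y_{k+1}|}{|y_k|}
  =\frac{|x_k^*Hx_{k+1}|}{\lambda_{N_e+1}-x_{k+1}^*Hx_{k+1}}
  \longrightarrow\frac{W/2}{g+W/2}=\gamma\qquad(t\to0),
\]
again uniformly in $k$. Since $E_k-E\ge g|y_k|^2$
by~\eqref{eqn:coercive}, no smaller number can replace $\gamma^2$ in
Theorem~\ref{thm:rate}.

\subsection{The perturbative correction}

Apply the same construction to $H_0$ with $t=0$, and let
$H=H_0+\varepsilon(\psi_{N_e+1}x_0^*+x_0\psi_{N_e+1}^*)$. The
perturbation has zero compression to $\ker P_{0,b}$, so $P^{\PET}=P_0$.
Second order perturbation theory and~\eqref{eqn:first} give
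\[
  E^{\PET}-E=\frac{\varepsilon^2}{2}
  \Bigl(\frac1{g_0}+\frac1{g_0+W_0}\Bigr)+\Or(\varepsilon^3),\qquad
  E^{\PET}-E^{\pert}=\frac{\varepsilon^2}{g_0+W_0/2}.
\]
Hence $(E^{\pert}-E)/(E^{\PET}-E)\to\gamma_0^2$, and the factor
in~\eqref{eqn:gain} is attained.

\subsection{Stalling at an excited state}\label{sec:stall}

Let $W\ge g$, and choose $\theta\in(0,\pi/2)$ with
$g\le(W+g)\sin^2\theta\le W$. Complete the bath and the system with
\[
  \cos\theta\,\psi_1+\sin\theta\,\psi_{N_e+1}
  \qquad\text{and}\qquad
  -\sin\theta\,\psi_1+\cos\theta\,\psi_{N_e+1},
\]
respectively. The two parts together span an invariant subspace, and the
lowest eigenvalue of $H$ on its complement is $\lambda_{N_e}$. The
Rayleigh quotients of the two vectors are
$\lambda_1+(W+g)\sin^2\theta$ and $\lambda_1+(W+g)\cos^2\theta$, and
both are at most $\lambda_{N_e}$. Each part is thus a minimizer when the
other is frozen, and we obtain a run with $E_k=E+g$ for all $k$. If the
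inequalities on $\theta$ are strict and
$\lambda_{N_e-1}<\lambda_{N_e}$, it is the only run from this bath.

Here $\norm{Q_*P_{0,b}}=\sin\theta$, and $\sin^2\theta=g/(W+g)$ is
allowed. So the condition $W<g$ in Theorem~\ref{thm:basin}(c) is
necessary, and the threshold in Theorem~\ref{thm:basin}(a) is sharp
whenever $W\ge g$.

For Theorem~\ref{thm:basin}(b), take $N_s=N_b=1$, any $v>1/2$, and
\[
  H_0=\diag(-3v,0,1),\qquad H=\diag(-3v,v,1-v).
\]
Then $g_0=1$ and $\norm{H-H_0}=v$, while $g=2v-1$ and $W=2v+1$. The bath
spanned by $(1,1,0)^T$ lies in the ground state of $H_0$, and it is the
stalled bath above with $\theta=\pi/4$. So the constant $1/2$ cannot be
increased.

\section{Conclusion}\label{sec:conclusion}

We have analyzed PET as the subdomain solver of an alternating method.
For linear problems, the worst case rate and the safe distance of the
bath from the occupied space are both determined by the ratio of the
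occupied bandwidth to the gap. For small perturbations, the same ratio
determines the guaranteed gain from the perturbative correction. The
method can stall at an excited state when $W\ge g$, but it reaches a
local minimizer for almost all data, also for nonlinear problems with a
$C^2$ energy.

Several questions remain open. First, a bath update is expensive when
$N_b$ is close to $N_e$, so it would be useful to allow inexact solves.
Second, Theorem~\ref{thm:generic} does not bound the time spent near
saddle points. Third, Theorem~\ref{thm:many} uses a random order, and we
do not know the sharp rate for a cyclic sweep over many fragments.
Finally, our nonlinear rate is only asymptotic. A counterpart
of~\eqref{eqn:contract} for KSDFT would require a replacement for the
monotone quantity $\eta_k$.

\end{document}
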